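\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Linear Convergence of a Privacy-Preserving Method over Time-Varying Directed Graphs by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liu, Xie and Chai that their encrypted distributed optimization algorithm converges linearly over time-varying directed graphs. The decision variable and the gradient tracker are mixed by the same matrices, so the tracker can be eliminated exactly and its error never has to be estimated. Two scalar errors remain, and one induction bounds both. The only outside result used is that a centralized gradient step is a contraction. The proof covers the entire step-size interval of the original theorem and gives the rate $1-\frac23\eta\bar\mu$, where $\eta$ is the step-size and $\bar\mu$ is the strong convexity constant. This is at least as fast as every rate given by the original argument.
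\end{abstract}

\section{Introduction}
Distributed optimization arises whenever a network of sensors or learners must fit one model to data that cannot be pooled. Each of $m$ agents knows one function $f_i:\mathbb{R}^d\to\mathbb{R}$, and by exchanging messages with neighbors the agents solve
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d} f(x)=\frac1m\sum_{i=1}^m f_i(x).
\end{equation}

When the links are directed and change with time, problem \eqref{problem} can be solved by Subgradient-Push \cite{NO} and, at a linear rate, by Push-DIGing \cite{NOS}. Liu, Xie and Chai \cite{LXC} protect the agents' gradients by running the Push-DIGing updates with random weights, a first round whose weights may have either sign, and messages encrypted by the Advanced Encryption Standard (AES). Their main result \cite[Theorem 1]{LXC} is linear convergence on an explicit interval of step-sizes. That theorem is our subject. Their privacy analysis is independent of it and is not revisited.

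The proofs that we know for gradient tracking over time-varying graphs are of three kinds. The first uses the small gain theorem. It is due to Nedi\'c, Olshevsky and Shi \cite{NOS}, the closest earlier work, and is followed in \cite{LXC}. It rewrites the updates with row stochastic matrices, bounds four sequences in a cycle, invokes a lemma on inexact gradient descent, and tunes the parameters so that four gains have product below one. The second kind couples the optimality, consensus and tracking errors in a system of inequalities, as for AB/Push-Pull \cite{SXK,NNN} and SONATA \cite{SDS}. The third builds a Lyapunov function. Alghunaim \cite{Alg} recently obtained a one-step analysis from a time-varying quadratic norm, and Song, Huang and Pu \cite{SHP} use a Lyapunov function over windows for nonconvex problems. These two works need doubly stochastic weights, so they do not cover the present setting.

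All of these proofs estimate the error of the gradient tracker and balance it against the other errors. We show that this step can be left out. The contributions are as follows.

1) \textit{A proof by one induction:} An exact identity expresses the iterates through past gradient increments, without the tracker. We measure it in an $\ell_1$ norm over the agents, in which column stochastic matrices are nonexpansive. No row stochastic reformulation, small gain theorem, spectral radius, inexact gradient lemma or Lyapunov function is needed.

2) \textit{The theorem at full strength:} We obtain a larger step-size interval than \cite{LXC} and an explicit rate for each step-size. The original theorem, with its original constants, is Corollary~\ref{cor}.

The ingredients have precedents. For a fixed weight matrix, the tracker is eliminated in \cite[Sec.~2.2.1]{NOS} to compare DIGing with EXTRA. The factor $k-t$ in our identity \eqref{identity} is the one that appears when the block triangular iteration matrix is multiplied out, as in \cite{KLS,FJ} for doubly stochastic weights. Bounding the increments of the iterates by the consensus error and a term of order $\eta$ is done in \cite{QL,NNN}. Lemma~\ref{lem_mix} is Doeblin's classical argument for Markov chains (see \cite{Sen}), and estimates of its type underlie push-sum \cite{NO}. What we add is that, used together, they reduce the theorem to an induction of a few lines.

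Section~\ref{sec_prelim} recalls the algorithm, Section~\ref{sec_conv} proves its convergence, and Section~\ref{sec_concl} concludes. The Appendix proves the three lemmas.

\textit{Notations}: We write $|\cdot|$ for the Euclidean norm and $\one$ for the all-ones vector. For $\bv\in\mathbb{R}^{m\times d}$ with rows $v_i^T$, let
\[
\bar v=\frac1m\sum_{i=1}^m v_i,\qquad \|\bv\|=\frac1m\sum_{i=1}^m|v_i|.
\]
Then $|\bar v|\le\|\bv\|$, and the Frobenius norm satisfies $\|\bv\|_{\mathrm F}\le m\|\bv\|$. By the triangle inequality,
\begin{equation}\label{nonexp}
\|P\bv\|\le c\|\bv\|\quad\text{if $P$ has nonnegative entries and all its column sums equal $c$.}
\end{equation}

\section{Problem Formulation and Preliminaries}\label{sec_prelim}
\subsection{The Privacy-Preserving Algorithm}
At iteration $k$ the agents communicate over a directed graph $\mathcal G(k)$. Fix $0<c_0<1/m$. Under the weight generation rule of \cite{LXC}, agent $i$ picks a weight $a_{li}(k)$ for each of its $d_i^{\rm out}(k)$ out-neighbors $l$. These weights are arbitrary real numbers for $k=0$ and lie in $[c_0,(1-c_0)/d_i^{\rm out}(k)]$ for $k\ge1$. The other off-diagonal weights are zero, and $a_{ii}(k)$ makes column $i$ of $A(k)=[a_{li}(k)]$ sum to one. Thus $\one^TA(k)=\one^T$ for all $k\ge0$. For $k\ge1$, the entries of $A(k)$ are at least $c_0$ on the diagonal and on the edges of $\mathcal G(k)$, and zero elsewhere.

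Stack the agents' variables as the rows of $\bx(k),\by(k),\bs(k)\in\mathbb{R}^{m\times d}$ and $\bw(k)\in\mathbb{R}^m$. Let $\bg(k)$ have rows $\nabla f_i(x_i(k))^T$, and let $W(k)=\operatorname{diag}\bw(k)$. From arbitrary $\bx(0)=\by(0)$ and $\bw(0)$, with $\bs(0)=\bg(0)$, the algorithm performs
\begin{subequations}\label{alg}
\begin{align}
\by(k+1)&=A(k)\big(\by(k)-\eta\bs(k)\big),\label{alg_y}\\
\bw(k+1)&=A(k)\bw(k),\\
\bx(k+1)&=W(k+1)^{-1}\by(k+1),\\
\bs(k+1)&=A(k)\bs(k)+\bg(k+1)-\bg(k),\label{alg_s}
\end{align}
\end{subequations}
except that $\bw(1)$ is reset to $\one$. Our proof allows any value of $\bx(1)$, so it does not matter whether the reset precedes or follows the computation of $\bx(1)$. AES decryption returns each message exactly, so encryption does not change \eqref{alg}. All statements below hold for every realization of the weights.

\subsection{The Centralized Gradient Step}
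We use one standard fact \cite[Lemma 10]{QL}, \cite[Lemma 3.5]{NNN}. If $f$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient and is minimized at $x^*$, then
\begin{equation}\label{gd}
|x-\eta\nabla f(x)-x^*|\le(1-\eta\mu)|x-x^*|\qquad\text{for all $x\in\mathbb{R}^d$ and $0<\eta\le1/L$.}
\end{equation}

\section{Convergence Analysis}\label{sec_conv}
Let $x^*$ solve \eqref{problem} and put $\bx^*=\one{x^*}^T$. We follow only the optimality error and the consensus error,
\[
r(k)=|\bar y(k)-x^*|,\qquad q(k)=\|\bx(k)-\one\bar y(k)^T\|,
\]
which satisfy $\|\bx(k)-\bx^*\|\le r(k)+q(k)$. The plan is to bound each of them by earlier values of both, and then to induct on $k$.

\subsection{Basic Assumptions and Supporting Lemmas}
The assumptions are those of \cite{LXC} and are in force throughout.

\begin{assumption}\label{as_smooth}
Each $\nabla f_i$ is Lipschitz with a constant $L_i>0$.
\end{assumption}

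\begin{assumption}\label{as_convex}
Each $f_i$ is $\mu_i$-strongly convex, where $\mu_i\ge0$ and some $\mu_i$ is positive.
\end{assumption}

\begin{assumption}\label{as_graph}
For some integer $\tilde B\ge1$ and every integer $t\ge0$, the union of $\mathcal G(t\tilde B),\dots,\mathcal G(t\tilde B+\tilde B-1)$ is strongly connected.
\end{assumption}

Let $\hat L,\bar L$ be the maximum and the mean of the $L_i$, and $\hat\mu,\bar\mu$ those of the $\mu_i$. Then $f$ is $\bar\mu$-strongly convex with an $\hat L$-Lipschitz gradient, and $\kappa=\hat L/\bar\mu\ge1$. With $B=2\tilde B-1$, any $B$ consecutive graphs have a strongly connected union. Put
\[
N=mB,\qquad \delta=c_0^{N},\qquad \tau=B/\delta,\qquad \omega=\sup_{k\ge1}\max_i\frac1{w_i(k)}.
\]
The constant $\omega$ is written $\|W^{-1}\|^1_{\max}$ in \cite{LXC}. Finally, let $A(k,t)=A(k-1)\cdots A(t)$ with $A(t,t)=I$, and let $R(k)=W(k)^{-1}-\frac1m\one\one^T$.

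The first lemma concerns the network alone.

\begin{lemma}\label{lem_mix}
We have $1\le\omega\le1/\delta$. For all $k\ge t\ge1$ and $\bv\in\mathbb{R}^{m\times d}$,
\[
\|R(k)A(k,t)\bv\|\le6\omega e^{-(k-t)/\tau}\|\bv\|.
\]
\end{lemma}

The second lemma removes the tracker.

\begin{lemma}\label{lem_q}
For $k\ge2$,
\begin{equation}\label{identity}
\by(k)=A(k,1)\big(\by(1)-\eta(k-1)\bs(1)\big)-\eta\sum_{t=2}^{k-1}(k-t)A(k,t)\big(\bg(t)-\bg(t-1)\big).
\end{equation}
Consequently, with $h_n=6\omega ne^{-n/\tau}$ and $b=\|\by(1)\|+\eta\|\bs(1)\|$,
\begin{equation}\label{q_bound}
q(k)\le h_{k-1}b+\eta\hat L\sum_{t=2}^{k-1}h_{k-t}\|\bx(t)-\bx(t-1)\|.
\end{equation}
\end{lemma}

The third lemma says that the average takes an approximate gradient step.

\begin{lemma}\label{lem_r}
If $0<\eta\le1/\hat L$, then for $k\ge1$,
\begin{align}
r(k+1)&\le(1-\eta\bar\mu)r(k)+\eta\hat Lq(k),\label{r_bound}\\
\|\bx(k+1)-\bx(k)\|&\le q(k+1)+q(k)+\eta\hat L\big(r(k)+q(k)\big).\label{inc_bound}
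\end{align}
\end{lemma}

\subsection{Convergence Result}
\begin{theorem}\label{thm}
Let Assumptions \ref{as_smooth}--\ref{as_graph} hold, and put $\Gamma=24\omega\tau^2$ and $\rho=1-\frac23\eta\bar\mu$. If
\begin{equation}\label{step}
0<\eta\le\frac1{5\Gamma\hat L\sqrt\kappa},
\end{equation}
then the iterates of \eqref{alg} satisfy $\|\bx(k)-\bx^*\|\le4\kappa M\rho^k$ for all $k\ge1$, where $M=\max\{r(1)/\rho,\ q(1)/\rho,\ 2\Gamma b\}$.
\end{theorem}

\begin{IEEEproof}
Since $\omega,\tau,\kappa\ge1$, we have $\eta\bar\mu\le\eta\hat L\le1/(120\tau)$. So Lemma~\ref{lem_r} applies, and $\rho\ge1-1/(8\tau)\ge e^{-1/(4\tau)}$. Using $n+1\le2n$ and $\sinh u\ge u$, we get
\begin{equation}\label{kernel}
\sum_{n\ge1}h_n\rho^{-n-1}\le6\omega\sum_{n\ge1}ne^{-n/(2\tau)}=\frac{6\omega}{\big(2\sinh\frac1{4\tau}\big)^2}\le\Gamma.
\end{equation}
It suffices to prove that
\begin{equation}\label{claim}
r(k)\le3\kappa M\rho^k\quad\text{and}\quad q(k)\le M\rho^k\qquad\text{for all }k\ge1.
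\end{equation}
This holds for $k=1$ by the choice of $M$. Let $k\ge2$ and assume it at times $1,\dots,k-1$. By \eqref{r_bound} and $\hat L=\kappa\bar\mu$,
\[
r(k)\le\big(3\kappa(1-\eta\bar\mu)+\eta\kappa\bar\mu\big)M\rho^{k-1}=3\kappa M\rho^k.
\]
By \eqref{inc_bound}, $\|\bx(t)-\bx(t-1)\|\le(2+4\kappa\eta\hat L)M\rho^{t-1}$ for $2\le t\le k-1$. Insert this in \eqref{q_bound} and apply \eqref{kernel}, with $n=k-1$ for the first term and $n=k-t$ in the sum. By \eqref{step} and $\Gamma\ge24$,
\[
q(k)\le\Gamma b\rho^k+\Gamma\eta\hat L(2+4\kappa\eta\hat L)M\rho^k\le\Big(\frac12+\frac25+\frac4{25\Gamma}\Big)M\rho^k\le M\rho^k.
\]
This proves \eqref{claim}.
\end{IEEEproof}

To recover the theorem of \cite{LXC}, it remains to compare constants. That paper sets $\sigma=c_0^{2+N}$ and $\epsilon=2m(1+\sigma^{-N})/(1-\sigma^N)$, and takes $B_0\ge B$ with $\varepsilon=\epsilon(1-\sigma^N)^{(B_0-1)/N}<1$. For $\alpha,\beta>0$ it defines
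\begin{gather*}
C_1=2\sqrt{\frac{(1+\beta)m\hat L}{\beta\bar\mu}+\frac{\alpha m\hat\mu}{\bar\mu}},\qquad
C_2=2B_0\kappa\epsilon\omega\big(\varepsilon+\epsilon(B_0-1)\big)(1+\sqrt m)(1+\alpha^{-1})(1+C_1),\\
\theta_0=\bigg(\frac{\varepsilon+\sqrt{C_2(C_2-\varepsilon^2+1)}}{1+C_2}\bigg)^{1/B_0}.
\end{gather*}

\begin{corollary}[{\cite[Theorem 1]{LXC}}]\label{cor}
Let Assumptions \ref{as_smooth}--\ref{as_graph} hold and let
\begin{equation}\label{old_step}
0<\eta<\min\Big\{\frac{(1+\alpha^{-1})(1-\varepsilon)^2}{\bar\mu C_2},\ \frac1{(1+\beta)\bar L}\Big\}.
\end{equation}
Then $\|\bx(k)-\bx^*\|_{\mathrm F}=\mathcal O(\theta^k)$ with $\theta_0\le\theta<1$. One may take $\theta=\max\{\theta_0,\rho\}$, or any $\theta\in[\theta_0,1)$ such that
\begin{equation}\label{old_rate}
\theta^2\ge1-\frac{\alpha}{1+\alpha}\eta\bar\mu.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Since $\sigma^N\le\delta^2$, we have $\epsilon\ge2(1+\delta^{-2})\ge4/\delta$. Since $\varepsilon<1<\epsilon(1-\sigma^N)$, we have $B_0-1>N\ge B$. Hence $\epsilon(B_0-1)\ge4\tau$. Together with $C_1\ge2\sqrt\kappa$, this gives
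\begin{equation}\label{compare}
\frac1\eta>\frac{\bar\mu C_2}{1+\alpha^{-1}}\ge8\omega\hat L\sqrt\kappa\,\epsilon^2(B_0-1)^2\ge128\omega\tau^2\hat L\sqrt\kappa>5\Gamma\hat L\sqrt\kappa.
\end{equation}
So Theorem~\ref{thm} applies and gives the rate $\mathcal O(\theta^k)$ for every $\theta\ge\rho$. Next, $1-\varepsilon^2\le2(1-\varepsilon)$ implies $C_2(C_2-\varepsilon^2+1)<(C_2+1-\varepsilon)^2$, so $\theta_0<1$. Finally, $\eta\bar\mu\le3/4$ implies $\rho^2\le1-\eta\bar\mu$, so \eqref{old_rate} forces $\theta\ge\rho$.
\end{IEEEproof}

\begin{remark}
The proof in \cite{LXC} imposes \eqref{old_rate} on every rate it produces. Corollary~\ref{cor} therefore includes all those rates, and in particular $\theta_0$ itself whenever that proof attains it. The rate has to depend on $\eta$. Indeed, if $f_i(x)=\frac12|x|^2$ and $A(k)=\frac1m\one\one^T$, then $\bar\mu=1$ and $\bar y(k+1)=(1-\eta)\bar y(k)$ for $k\ge2$. Hence no rate below $1-\eta\bar\mu$ holds in general.
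\end{remark}

\begin{remark}
By \eqref{compare} and $\epsilon\ge\sigma^{-N}$, the upper limit in \eqref{old_step} is at most $c_0^{2N(N+2)}/(\hat L\sqrt\kappa)$. The upper limit in \eqref{step} is at least $c_0^{3N}/(120B^2\hat L\sqrt\kappa)$, so the exponent of $c_0$ drops from quadratic to linear in $N=mB$. Also, Theorem~\ref{thm} uses Assumption~\ref{as_convex} only through \eqref{gd}. As in \cite{NNN}, it is enough that $f$ be $\bar\mu$-strongly convex, and the individual $f_i$ may be nonconvex.
\end{remark}

\section{Conclusions}\label{sec_concl}
We have reproved the linear convergence theorem of \cite{LXC}, on a larger step-size interval, from a mixing estimate, an exact identity and one induction. The identity needs both variables to be mixed by the same matrix. The argument therefore does not extend as it stands to AB/Push-Pull, which uses two different matrices.

\appendices
\section{Proofs of the Lemmas}
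\subsection{Proof of Lemma \ref{lem_mix}}
\begin{IEEEproof}
Fix $t\ge1$ and an agent $j$. The set $\{i:[A(k,t)]_{ij}>0\}$ equals $\{j\}$ at $k=t$, and it never shrinks as $k$ grows because the diagonal weights are positive. Until it contains all agents, it grows within any $B$ iterations, since one of the $B$ graphs has an edge leaving it. Thus all entries of $A(t+N,t)$ are positive. Each entry is a sum of products of $N$ weights, and each nonzero weight is at least $c_0$, so
\begin{equation}\label{positive}
[A(t+N,t)]_{ij}\ge\delta\qquad\text{for all $i,j$ and all $t\ge1$.}
\end{equation}
From $\bw(1)=\one$ we get $\omega\ge1$, $\one^T\bw(k)=m$ and $w_i(k)\ge c_0^{k-1}$ for $k\ge1$. For $k>N$, \eqref{positive} also gives $w_i(k)\ge\delta\one^T\bw(k-N)=m\delta$. Hence $\omega\le1/\delta$.

Suppose that $\bar z=0$, a property preserved by each $A(k)$. Then $A(t+N,t)\bz=(A(t+N,t)-\delta\one\one^T)\bz$. By \eqref{positive}, the last matrix is nonnegative with column sums $1-m\delta$. So by \eqref{nonexp}, every $N$ iterations multiply the norm of $\bz$ by at most $1-m\delta$, and no iteration increases it. As $m\delta\le1$ and $m\delta/N=1/\tau$,
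\[
\|A(k,t)\bz\|\le(1-m\delta)^{\lfloor(k-t)/N\rfloor}\|\bz\|\le e^{1-(k-t)/\tau}\|\bz\|.
\]
Now take $\bz=\bv-\bw(t)\bar v^T$. Then $\bar z=0$, $\|\bz\|\le2\|\bv\|$, and
\[
R(k)A(k,t)\bv=W(k)^{-1}A(k,t)\bv-\one\bar v^T=W(k)^{-1}A(k,t)\bz.
\]
The lemma follows, since $W(k)^{-1}$ multiplies the norm by at most $\omega$ and $2e<6$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem_q}}
\begin{IEEEproof}
Fix $k\ge2$ and put $\bz(t)=\by(t)-\eta(k-t)\bs(t)$. By \eqref{alg_y} and \eqref{alg_s}, for $2\le t\le k$,
\[
\bz(t)=A(t-1)\bz(t-1)-\eta(k-t)\big(\bg(t)-\bg(t-1)\big).
\]
Iterating from $\bz(1)$ to $\bz(k)=\by(k)$ gives \eqref{identity}, because the term with $t=k$ vanishes. Multiply \eqref{identity} by $R(k)$. The left side becomes $\bx(k)-\one\bar y(k)^T$, whose norm is $q(k)$. On the right, apply Lemma~\ref{lem_mix} to each term and use $\|\bz(1)\|\le(k-1)b$ and $\|\bg(t)-\bg(t-1)\|\le\hat L\|\bx(t)-\bx(t-1)\|$. This gives \eqref{q_bound}.
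\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem_r}}
\begin{IEEEproof}
The columns of every $A(k)$, including $A(0)$, sum to one. Averaging \eqref{alg_s} and using $\bs(0)=\bg(0)$ therefore gives $\bar s(k)=\bar g(k)$ for all $k$. Averaging \eqref{alg_y} then gives
\[
\bar y(k+1)=\bar y(k)-\eta\bar g(k).
\]
By Assumption~\ref{as_smooth}, $|\bar g(k)-\nabla f(u)|\le\hat L\|\bx(k)-\one u^T\|$ for every $u\in\mathbb{R}^d$. Taking $u=\bar y(k)$ and applying \eqref{gd} gives \eqref{r_bound}. Taking $u=x^*$ gives $|\bar g(k)|\le\hat L(r(k)+q(k))$. This proves \eqref{inc_bound}, since $\|\bx(k+1)-\bx(k)\|\le q(k+1)+\eta|\bar g(k)|+q(k)$ by the triangle inequality.
\end{IEEEproof}

\end{document}
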